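# On the Nesting of Modalities in Proofs about Real-Valued Possibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hilbert-style proofs for the qualitative possibility logic $QFL_2$ of Hájek, Harmancová, Esteva, Garcia and Godo, with degrees of truth and possibility in the real unit interval. The calculi considered have finitary schematic rules that preserve truth in each model. For all $m\ge3$ and $d\ge1$ we give a tautology with $m$ atoms and modal depth $d$ that has no proof of depth $d$ if each modal axiom and rule has fewer than $m$ variables. In particular, the logic without nested modalities has no finite axiomatization of this kind. The bound is exact: one axiom in $m$ variables yields our tautologies, and in the language without truth constants or coefficients, two variables and one extra level of nesting always suffice. For $d=1$ the lower bound also holds for possibility defined by strong conjunction.

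## 1 INTRODUCTION

Comparisons of possibility between crisp propositions obey a few simple laws [Dubois, 86]. For a fuzzy proposition $A$, the usual degree of possibility is $\Pi(A)=\sup_w\min(\pi(w),\|A\|_w)$ [Zadeh, 78]. On this basis [Hájek et al., 94] introduce the logic $QFL_2$ over finitely valued Łukasiewicz logic. Its formula $A\lhd B$ says that $B$ is at least as possible as $A$. They interpret it in two modal logics, $MVS5$ and $MVKD45$, which they axiomatize. Two axioms of $MVKD45$ involve both nested modalities and conjunctions over all the atoms. The authors ask for simpler axioms, for an axiomatization of $QFL_2$ in its own language, and for an extension to real values.

Later work has taken two directions. Logics with nesting are axiomatized over finite MTL-chains in [Bou, Esteva & Godo, 15] and over Gödel logic in [Rodríguez et al., 22]. The other direction forbids nesting, in proofs as well as in theorems. Complete systems of this sort exist for the possibility of crisp events [Hájek, Godo & Esteva, 95], of Gödel events [Dellunde, Godo & Marchioni, 11] and, closest to our subject, of finitely valued Łukasiewicz events [Flaminio, Godo & Marchioni, 11]. For the *probability* of real-valued Łukasiewicz events, finitely many schemata without nesting are complete [Flaminio, 21].

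One would expect the same of possibility. We show that this is false, and that the obstacle returns at every level of nesting. Let $S$ be the strong disjunction of $q_1,\dots,q_m$, and let $S_i$ be the same disjunction without $q_i$. For $m\ge3$ the tautology

$$(S\lhd False)\to\big((S\lhd S_1)\,\&\cdots\&\,(S\lhd S_m)\big)$$

cannot be proved without nesting from sound modal schemata in fewer than $m$ variables. For each $d$, it has an instance of depth $d$ that cannot be proved from such schemata within depth $d$. Here *sound* means truth-preserving in each real-valued model. The calculus may have infinitely many finitary rules, and it may use all real truth constants. Thus a complete real-valued calculus must either use unboundedly many variables or nest more deeply than the formula being proved. We also show that either resource is enough in the basic language.

Our example is a structure that cannot be represented numerically although all its small parts can. This general method goes back to [Scott & Suppes, 58]. The inequality behind the displayed formula has the form of Han's inequality for entropy [Han, 78].

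Sections 2 and 3 fix the setting and introduce the tautologies. Section 4 proves the lower bound and Section 5 the matching upper bounds. Section 6 treats an alternative semantics and finite sets of values.

## 2 THE PROPOSITIONAL BASIS

The primitive connectives are $False$ and $\to$, interpreted in $[0,1]$ by $0$ and $\min(1,1-x+y)$. We use the definable connectives $True,\neg,\wedge,\vee,\leftrightarrow$ and

$$x\oplus y=\min(1,x+y),\qquad x\,\&\,y=\max(0,x+y-1),\qquad x\ominus y=\max(0,x-y).$$

The formula $rA$ is $A\oplus\dots\oplus A$ with $r$ summands. These connectives make up the *basic* language. The *extended* language has in addition, for each real $i\in[0,1]$, a truth constant and a coefficient $(i)$. The value of $(i)A$ is $1$ if $A$ has value $i$, and $0$ otherwise.

The same definitions apply in the interval $[0,1]_G$ of any linearly ordered abelian group $G$ with a distinguished element $1>0$. For the extended language, $G$ must contain $\mathbb R$. We need three known facts.

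- **(F1)** If a formula of the basic language does not follow from a set $T$ in Łukasiewicz logic, then some evaluation in some $[0,1]_G$ gives $T$ the value $1$ and the formula a smaller value [Chang, 59], [Hájek, 98]. Passing to the divisible hull, we may take $G$ divisible.
- **(F2)** The truth functions of the basic language are exactly the continuous maps $[0,1]^k\to[0,1]$ with finitely many affine pieces, each having integer coefficients [McNaughton, 51].
- **(F3)** Nontrivial divisible ordered abelian groups have quantifier elimination [Marker, 02, §3.1]. Hence a first-order sentence in $+,<,0,1$ holds in such a group $G$ iff it holds in $\mathbb R$. If $G$ extends $\mathbb R$, the sentence may have real parameters.

## 3 MODELS, CALCULI AND A FAMILY OF TAUTOLOGIES

A *model* consists of a nonempty set $W$ of worlds, a value in $[0,1]$ for each atom at each world, and a map $\pi:W\to[0,1]$ with supremum $1$. We add a modality $\Diamond$ with

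$$\|\Diamond A\|=\Pi(A)=\sup_w\min(\pi(w),\|A\|_w),$$

and we write $A\lhd B$ for $\Diamond A\to\Diamond B$. A formula is *true* in a model if it has value $1$ at every world. A *tautology* is a formula true in all models. The *depth* of a formula is its maximal number of nested modalities.

Since $\Diamond A$ is equivalent to $True\lhd A$, one may take $\lhd$ as primitive, as $QFL_2$ does. The translations preserve values, atoms and depth, and they commute with substitution. So the results below hold for either choice, provided that the calculi of Section 5 receive the axiom $(A\lhd B)\leftrightarrow(\Diamond A\to\Diamond B)$.

**Definition 3.1** *A rule consists of finitely many premises and a conclusion, and is used through its substitution instances. An axiom is a rule without premises. A rule is sound if its conclusion is true in every model in which its premises are true. A calculus is any set of sound rules. It has width at most $k$ if each of its rules that mentions the modality contains at most $k$ distinct variables. The depth of a proof is the largest depth of its formulas.*

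Modus ponens, necessitation and "from $A$ infer $(1)A$" are sound. Every finite calculus has finite width. By (F3), a sound rule is also sound in *finite* models with values in a divisible $[0,1]_G$, because soundness for a given number of worlds is a first-order statement.

**Definition 3.2** *Let $S=q_1\oplus\dots\oplus q_m$, and let $S_i$ result from $S$ by omitting $q_i$. Then $H_m$ is the formula*

$$(S\lhd False)\to\big((S\lhd S_1)\,\&\cdots\&\,(S\lhd S_m)\big).$$

*Put $Q_i^1=q_i$ and $Q_i^{j+1}=Q_i^j\ominus\Diamond Q_i^j$. The formula $H_{m,d}$ results from $H_m$ by substituting $Q_i^d$ for each $q_i$. It has $m$ atoms and depth $d$.*

Suppose that $\Diamond S$ has value $s$ and each $\Diamond S_i$ has value $s_i\le s$. Then $H_m$ has value $1$ iff $1-s\le\max(0,1-\sum_i(s-s_i))$. This follows from

$$(m-1)s\le s_1+\dots+s_m,\tag{1}$$

and is equivalent to (1) when $s<1$.

**Lemma 3.3** *$H_m$ and all $H_{m,d}$ are tautologies.*

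*Proof:* Fix a world with possibility $c$ and atom values $z_1,\dots,z_m$, and let $T=\sum_i z_i$. If $T>0$, put $\lambda=\min(c,T)/T$. Then $\lambda(T-z_i)\le\min(c,T-z_i)\le\Pi(S_i)$. Summing over $i$ gives

$$(m-1)\min(c,T)\le\sum_i\Pi(S_i),$$

which also holds for $T=0$. Taking the supremum over worlds yields (1). ∎

## 4 THE LOWER BOUND FOR $QFL_2$

**Theorem 4.1** *Let $m\ge3$ and $d\ge1$. No calculus of width less than $m$, in the basic or the extended language, has a proof of $H_{m,d}$ of depth at most $d$.*

The proof occupies the rest of this section. We assign values to the formulas of depth at most $d$ so that $H_{m,d}$ fails, while each instance of a rule with fewer than $m$ variables is evaluated as in some model.

Consider the linear forms on $\mathbb R^m$

$$y(z)=z_1+\dots+z_m,\qquad x_i(z)=y(z)-z_i .$$

They satisfy $\sum_i x_i=(m-1)y$, so $x_1,\dots,x_m$ is a basis of the space of linear forms. Let $e_1,\dots,e_m$ be the dual basis. Thus $x_i(e_j)=\delta_{ij}$ and $y(e_j)=1/(m-1)$.

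Fix $t\in\mathbb R^m$ with positive coordinates, linearly independent over $\mathbb Q$, such that

$$\tfrac12<x_i(t)<y(t)<1\quad\text{for all }i.$$

Such points exist near $(\tau,\dots,\tau)$ whenever $1/(2m-2)<\tau<1/m$.

**Lemma 4.2** *Let $\ell$ be a linear form with integer coefficients. If $\ell(t)<1$ and $\ell(e_i)\ge0$ for all $i$, then $\ell\in\{0,x_1,\dots,x_m,y\}$.*

*Proof:* Using $z_i=y-x_i$ and $(m-1)y=\sum_i x_i$, write $\ell=sy+\sum_i n_ix_i$ with integers $n_i$ and $0\le s\le m-2$. From $\ell(e_i)=n_i+s/(m-1)\ge0$ we get $n_i\ge0$. Since $y(t)$ and all $x_i(t)$ exceed $1/2$, it follows that $s+\sum_i n_i\le1$. ∎

Let $D$ be the additive group of real polynomials in $\varepsilon$. A polynomial is positive if its nonzero coefficient of lowest degree is positive. Then $D$ is a divisible ordered group extending $\mathbb R$. Let $D_j$ be the subgroup of polynomials of degree at most $j$, and let $V=[0,1]_D$. Note that a positive element of $D_j$ exceeds every polynomial divisible by $\varepsilon^{j+1}$.

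**Definition 4.3** *The $V$-valued model $K$ has the following points of $V^m$ as its worlds.*

| World | Range | Possibility |
|---|---|---|
| $w_0=0$ | | $1$ |
| $w_j=w_{j-1}+\varepsilon^jt$ | $1\le j\le d$ | $\varepsilon^j$ |
| $u_i=w_d-\varepsilon^{d+1}e_i$ | $1\le i\le m$ | $\varepsilon^d$ |
| $v_i=w_d+(m-1)\varepsilon^{d+2}e_i$ | $1\le i\le m$ | $0$ |

*The value of $q_i$ is the $i$-th coordinate, and all other atoms have value $0$. The model $K_i$ differs from $K$ only in giving $v_i$ the possibility $\varepsilon^d$. We write $\Pi$ and $\Pi_i$ for possibility in $K$ and $K_i$.*

A *$D_j$-function* is a map $V^m\to V$ built by the connectives of the extended language from the coordinates and from constants in $V\cap D_j$. Let $N_j$ be the set of $z\in V^m$ such that all coordinates of $z-w_j$ are divisible by $\varepsilon^{j+1}$. It contains every world other than $w_0,\dots,w_{j-1}$.

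**Lemma 4.4** *Let $1\le j\le d$ and let $f$ be a $D_{j-1}$-function. There are a unique $h\in D_{j-1}$ and a unique integer linear form $\ell$ such that*

$$f(z)=h+\ell(z-w_{j-1})\quad\text{on }N_j.\tag{2}$$

*Both are determined by $f(w_j)$. If $f$ is obtained from other $D_{j-1}$-functions by a connective, then $\ell$ is a linear combination of their forms.*

*Proof:* At $w_j$, the right side of (2) equals $h+\varepsilon^j\ell(t)$. This value determines $h$ and $\ell(t)$, and hence $\ell$, by the independence of the coordinates of $t$. Elsewhere on $N_j$ the expression differs from this value by a multiple of $\varepsilon^{j+1}$. So it is identically zero, everywhere positive or everywhere negative on $N_j$.

Coordinates and constants have the form (2). Suppose that $f$ and $g$ have it. Then $f-g$ has constant sign on $N_j$, so $f\to g$ equals $1$ throughout $N_j$ or equals $1-f+g$ throughout $N_j$. Likewise $f-i$ has constant sign, so $(i)f$ is constant on $N_j$. ∎

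The next lemma shows that each level of nesting reveals just one more of the worlds $w_j$.

**Lemma 4.5** *Let $1\le j<d$ and let $f$ be a $D_{j-1}$-function. For all $i$,*

$$\Pi(f)=\Pi_i(f)=\max_{0\le l\le j}\min(\varepsilon^l,f(w_l))\in D_j.$$

*Proof:* The displayed maximum lies in $D_j$. The worlds omitted from it lie in $N_j$ and have possibility at most $\varepsilon^{j+1}$. If $f(w_j)=0$, then $f$ vanishes at these worlds by Lemma 4.4. Otherwise $\min(\varepsilon^j,f(w_j))$ is a positive element of $D_j$, so it exceeds their contributions. ∎

By induction, a formula of depth at most $j<d$ is evaluated by one and the same $D_j$-function in $K$ and in all $K_i$. This function is obtained by replacing the outermost modal subformulas by their values.

In particular, Lemma 4.4 with $j=d$ assigns to each formula $A$ of depth less than $d$ a pair $(h_A,\ell_A)$. We call $\ell_A$ the *slope* of $A$.

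**Definition 4.6** *For $A$ of depth less than $d$, put*

$$\Pi^*(A)=\begin{cases}\max\big(\Pi(A),\ \varepsilon^dy(t)+\varepsilon^{d+2}\big)&\text{if }(h_A,\ell_A)=(0,y),\\ \Pi(A)&\text{otherwise.}\end{cases}$$

**Lemma 4.7** *If $\ell_A\ne x_i$, then $\Pi^*(A)=\Pi_i(A)$.*

*Proof:* Let $f$ be the function of $A$, and write $(h,\ell)$ for its pair. We have

$$\Pi_i(A)=\max\big(\Pi(A),\min(\varepsilon^d,f(v_i))\big).$$

If $(h,\ell)=(0,y)$, then $f(v_i)=\varepsilon^dy(t)+\varepsilon^{d+2}<\varepsilon^d$, and we are done.

Otherwise we must show that $\min(\varepsilon^d,f(v_i))\le\Pi(A)$. This is clear if $f(w_d)\ge\varepsilon^d$. So assume $0\le h+\varepsilon^d\ell(t)<\varepsilon^d$. Since $h\in D_{d-1}$, this forces $h=0$ and $\ell(t)<1$. There are two cases.

- Some $\ell(e_l)$ is negative. Then $f(u_l)=f(w_d)+\varepsilon^{d+1}|\ell(e_l)|>f(v_i)$.
- No $\ell(e_l)$ is negative. By Lemma 4.2, $\ell$ is $0$ or some $x_l$ with $l\ne i$. Then $f(w_d)=f(v_i)$.

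Both $u_l$ and $w_d$ have possibility $\varepsilon^d$ in $K$, so the inequality follows. ∎

Define $\|A\|^*_w$ for formulas of depth at most $d$ by evaluating atoms as in $K$, connectives as usual, and $\Diamond B$ as $\Pi^*(B)$. On formulas of depth less than $d$ this agrees with $K$. Indeed, if $\Diamond B$ has depth less than $d$, choose $i$ with $\ell_B\ne x_i$ and apply Lemmas 4.7 and 4.5. Call $A$ *$*$-true* if $\|A\|^*_w=1$ at every world.

**Lemma 4.8** *(Main Lemma) Take a sound rule that has fewer than $m$ variables or does not mention the modality. Every instance of it whose formulas have depth at most $d$ preserves $*$-truth.*

*Proof:* Let the instance substitute $A_1,\dots,A_k$ for the variables $p_1,\dots,p_k$, and write $R'$ for the resulting instance of a formula $R$.

First suppose $k<m$. Let $U$ be the linear span of the slopes of those $A_l$ that have depth less than $d$. Since $\dim U<m$, some $x_i$ lies outside $U$. Let $K'$ have the worlds and possibilities of $K_i$, and give $p_l$ the value $\|A_l\|^*_w$ at $w$.

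We claim that every subformula $R$ of the rule has value $\|R'\|^*_w$ at $w$ in $K'$. The only nontrivial induction step is from $R$ to $\Diamond R$. In this case $R'$ has depth less than $d$. It is built by connectives from some of the $A_l$ and from modal formulas, all of depth less than $d$. The modal formulas are constant, so they have slope $0$. By Lemma 4.4 the slope of $R'$ lies in $U$, and so differs from $x_i$. Lemma 4.7 gives $\Pi^*(R')=\Pi_i(R')$. By the induction hypothesis, this is the value of $\Diamond R$ in $K'$.

The rule is sound in the finite model $K'$, so the claim proves the lemma. For a rule without the modality, the same argument works for any $k$ and any $i$, since the modal step never occurs. ∎

*Proof of Theorem 4.1:* By the Main Lemma, every formula in a proof of depth at most $d$ is $*$-true. It remains to evaluate $H_{m,d}$.

For $1\le j\le d$, the function of $Q_i^j$ is $z\mapsto\max(0,(z-w_{j-1})_i)$. This is clear for $j=1$. If it holds for some $j<d$, then Lemma 4.5 gives $\Pi(Q_i^j)=\varepsilon^jt_i$, so it holds for $j+1$.

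Hence the instances $S'$ and $S_i'$ occurring in $H_{m,d}$ vanish at $w_0,\dots,w_{d-1}$. On $N_d$ they equal $y(z-w_{d-1})$ and $x_i(z-w_{d-1})$ respectively. Neither is larger at any $u_l$ than at $w_d$. Therefore

$$\Pi^*(S_i')=\varepsilon^dx_i(t),\qquad \Pi^*(S')=\varepsilon^dy(t)+\varepsilon^{d+2}<1 .$$

These values violate (1) by $(m-1)\varepsilon^{d+2}$. So $H_{m,d}$ is not $*$-true. ∎

**Corollary 4.9** *For no $d\ge1$ does a calculus of finite width prove all tautologies of depth $d$ within depth $d$. In particular, real-valued $QFL_2$ without nesting has no finite complete calculus.*

The bound on the width in Theorem 4.1 is exact, since $H_{m,d}$ is an instance of the $m$-variable axiom $H_m$.

## 5 TWO COMPLETE CALCULI

We now show that the bound on the depth is exact as well. This section uses the basic language.

**Definition 5.1** *The calculi $\mathsf P_\infty$ and $\mathsf P_2$ both contain the Łukasiewicz tautologies, modus ponens, and the axioms $\Diamond True$ and $\neg\Diamond False$.*

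*The calculus $\mathsf P_\infty$ has in addition the rules*

- *(M) from $\Phi(\neg A,B_1,\dots,B_r,\Diamond C_1,\dots,\Diamond C_s)$ infer*
$$\bigvee_{i=1}^r(A\lhd B_i)\ \vee\ \Phi(\neg\Diamond A,\Diamond B_1,\dots,\Diamond B_r,\Diamond C_1,\dots,\Diamond C_s),$$

*where $r\ge1$, $s\ge0$, and $\Phi$ is a propositional formula whose truth function is nondecreasing in its first $r+1$ arguments.*

*The calculus $\mathsf P_2$, which has width 2, has instead*

- *(N1) $\Diamond A\to\Diamond(\Diamond A\ominus r(\Diamond A\ominus A))$, for $r\ge1$;*
- *(N2) $\Diamond A\to\big(\Diamond B\vee\Diamond(A\ominus(B\ominus\Diamond B))\big)$;*
- *(N3) $\Diamond A\leftrightarrow\Diamond\Diamond A$;*
- *(N4) from $A\to B$ infer $A\lhd B$;*
- *(N5) from $A\leftrightarrow\Diamond A$ and $B\leftrightarrow\Diamond B$ infer $(A\to B)\leftrightarrow\Diamond(A\to B)$.*

**Lemma 5.2** *All these rules are sound.*

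*Proof:* Let $a=\Pi(A)$. For each $\eta>0$ there is a world $w$ at which both $\pi$ and $A$ exceed $a-\eta$. Letting $\eta\to0$ gives (N1).

If $\Pi(B)<a-\eta$, then $\pi(w)>\Pi(B)$, and so $\|B\|_w\le\Pi(B)$. This gives (N2). It also gives (M): if $\Pi(B_i)<a$ for all $i$, evaluate the premise at $w$, use the monotonicity of $\Phi$, and let $\eta\to0$.

Rule (N4) is the monotonicity of $\Pi$. Finally, $A\leftrightarrow\Diamond A$ is true in a model iff $A$ is constant there, which gives (N3) and (N5). ∎

**Theorem 5.3** *(Completeness) Let $d\ge1$. Every tautology of the basic language of depth at most $d$ has a proof of depth at most $d$ in $\mathsf P_\infty$, and one of depth at most $d+1$ in $\mathsf P_2$.*

*Proof:* Suppose that a formula $F$ of depth at most $d$ has no such proof in one of the calculi. Treat modal formulas as atoms. By (F1), there is an evaluation $e$ in a divisible $[0,1]_G$ with $e(F)<1$ that gives value $1$ to all formulas provable within the stated depth.

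Let $\bar q$ list the atoms of $F$. Let $\bar C=(\Diamond A_1,\dots,\Diamond A_s)$ list its modal subformulas together with $\Diamond True$ and $\Diamond False$. Put $a_i=e(\Diamond A_i)$. Write $A_i=F_i(\bar q,\bar C)$, where $F_i$ is propositional and uses only the modal subformulas of $A_i$.

Fix $j$ with $a_j>0$, and let $I=\{i:a_i<a_j\}$. This set is nonempty because $e(\Diamond False)=0$. We claim that some tuple $z^j$ of values satisfies

$$F_j(z^j,\bar a)\ge a_j,\qquad F_i(z^j,\bar a)\le a_i\quad(i\in I).\tag{3}$$

Over the reals, with all variables in $[0,1]$, define

$$g(b_0,(b_i)_{i\in I},\bar c)=\min_z\max\Big\{0,\ 1-F_j(z,\bar c)-b_0,\ \max_{i\in I}(F_i(z,\bar c)-b_i)\Big\}.$$

This function is continuous and nonincreasing in the $b$'s. By quantifier elimination it has finitely many affine pieces, with rational coefficients. Let $r$ be a common denominator of these coefficients. By (F2), $\max(0,1-rg)$ is the truth function of a formula $\Phi$. Put

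$$E=\Phi(\neg\Diamond A_j,(\Diamond A_i)_{i\in I},\bar C).$$

The equation defining $\Phi$ holds in $G$ too, by (F3). So (3) has a solution as soon as $e(E)=1$.

*The case of $\mathsf P_\infty$.* The formula $\Phi(\neg A_j,(A_i)_{i\in I},\bar C)$ is an instance of a Łukasiewicz tautology, as one sees by taking for $z$ the values of $\bar q$. Apply (M). Its conclusion has depth at most $d$, and $e(A_j\lhd A_i)<1$ for $i\in I$. Hence $e(E)=1$.

*The case of $\mathsf P_2$.* Start with $\Diamond A_j\ominus r(\Diamond A_j\ominus A_j)$. For each $i\in I$, subtract $A_i\ominus\Diamond A_i$ from it $r$ times by means of $\ominus$. The result $B$ has depth at most $d$. By (N1) and repeated use of (N2), with $a_i<a_j$, we get $e(\Diamond B)\ge a_j$.

Taking again for $z$ the values of $\bar q$, we see that $B\to(\Diamond A_j\,\&\,E)$ is an instance of a Łukasiewicz tautology. Moreover, if $C$ is a propositional combination of members of $\bar C$, then $C\leftrightarrow\Diamond C$ is provable within depth $d+1$, by induction from (N3), (N5) and $\neg\Diamond False$. Together with (N4), this proves $\Diamond B\to(\Diamond A_j\,\&\,E)$ within depth $d+1$. Thus $0<a_j\le a_j\,\&\,e(E)$, which forces $e(E)=1$.

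This proves the claim. Now form a finite model with a world $z^j$ of possibility $a_j$ for each $a_j>0$, and a world $e(\bar q)$ of possibility $0$. It is normalized because $e(\Diamond True)=1$. By (3),

$$\max_j\min(a_j,F_i(z^j,\bar a))=a_i\quad\text{for all }i.$$

By induction on depth, $\Diamond A_i$ therefore has value $a_i$. So $F$ has value $e(F)<1$ at the world $e(\bar q)$. By (F3), $F$ also fails in a real-valued model. ∎

Consequently, the least depth of a proof of $H_{m,d}$ in $\mathsf P_2$ is exactly $d+1$ for all $m\ge3$ and $d\ge1$.

## 6 STRONG CONJUNCTION AND FINITELY MANY VALUES

Another semantics mentioned in [Hájek et al., 94] is

$$\|\Diamond A\|=\sup_w(\pi(w)\,\&\,\|A\|_w).$$

Adopting it does not remove the obstacle. In the next theorem, tautologies and soundness refer to this semantics.

**Theorem 6.1** *Let $m\ge3$. The formula*

$$(m+1)\Diamond(S\wedge\neg(S\oplus S))\to\big(\Diamond(S\oplus q_1)\oplus\dots\oplus\Diamond(S\oplus q_m)\big)$$

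*is a tautology. It has no proof of depth 1 in any calculus of width less than $m$, even in the extended language.*

*Proof:* Suppose that a world with possibility $c$ and atom values $z_i$ contributes $\beta>0$ to the first modality. Then $T=\sum_i z_i<1/2$ and $\beta\le c-1+T$. Hence

$$\sum_i\|\Diamond(S\oplus q_i)\|\ge\sum_i(c-1+T+z_i)=m(c-1)+(m+1)T\ge(m+1)\beta.$$

So the formula is a tautology.

For the lower bound, keep $y$ and $t$, but now put $x_i=y+z_i$. Then $\sum_i x_i=(m+1)y$, and the $x_i$ again form a basis. Let $e_1,\dots,e_m$ be its dual basis. The model $K$ has the worlds

- $w=\varepsilon t$ and all $w-\varepsilon^2e_i$, with possibility $1$;
- $w+\varepsilon^2(e_1+\dots+e_m)$, with possibility $1-\varepsilon^2$;
- all $v_i=w+(m+1)\varepsilon^3e_i$, with possibility $0$.

In $K_i$ the possibility of $v_i$ is raised to $1$. All worlds lie in $N_1$. So for a propositional $A$ of slope $\ell$,

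$$\Pi(A)=\|A\|_w+\varepsilon^2\max\Big\{0,\,-\ell(e_1),\dots,-\ell(e_m),\ \sum_i\ell(e_i)-1\Big\}.$$

Write $\ell=sy+\sum_i n_ix_i$ with integers $n_i$ and $0\le s\le m$. If the maximum is $0$, then all $n_i\ge0$ and $\sum_i n_i+sm/(m+1)\le1$. Hence in that case $\ell\in\{0,x_1,\dots,x_m,y\}$.

Put $\Pi^*(A)=\Pi(A)+\varepsilon^3$ if $\ell=y$, and $\Pi^*(A)=\Pi(A)$ otherwise. In $K_i$ the world $v_i$ contributes $\|A\|_w+(m+1)\varepsilon^3\ell(e_i)$. This is less than $\Pi(A)$ if the maximum is positive. It equals $\Pi^*(A)$ if $\ell$ is $0$, $y$, or $x_l$ with $l\ne i$. So Lemma 4.7 holds again, and the proof of the Main Lemma applies with $d=1$.

The first modality of our formula receives the value $\varepsilon y(t)+\varepsilon^3$, and the others receive $\varepsilon x_i(t)$. The antecedent thus exceeds the consequent by $(m+1)\varepsilon^3$. ∎

We return to Zadeh's semantics and consider $n$ values, $0,\frac1{n-1},\dots,1$. The modal axioms of $MVKD45$ depend on $n$. A simpler example shows that, without nesting, a finite list of modal axioms has to do so.

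**Proposition 6.2** *Let $\mathcal A$ be a finite set of formulas of the basic language that are tautologies for every finite $n$. Add $\mathcal A$, as schemata, to $n$-valued Łukasiewicz logic with modus ponens, necessitation, (N4) and "from $A$ infer $(1)A$". For all sufficiently large $n$, some $n$-valued tautology of depth 1 has no proof of depth 1.*

*Proof:* Rounding a real-valued model to $n$ values changes the value of a fixed formula by $O(1/n)$. So the members of $\mathcal A$ are real-valued tautologies. Only those of depth at most 1 can be used in the proofs in question.

Let $P$ be such a member, with modal subformulas $\Diamond P_l$. The *pattern* of a real assignment to its variables is the set of $l$ for which $P_l$ has value $0$. For each $P$, choose one assignment for every pattern that occurs. Let $\eta\in(0,1]$ be a lower bound for the finitely many nonzero values of the $P_l$ at the chosen assignments. Take $n$ so large that $\alpha=1/(n-1)$ satisfies $2\alpha\le\eta$.

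Take two worlds $w_0,w_1$, at which $q$ has the values $0$ and $\alpha$ and all other atoms have value $0$. For propositional $A$, give $\Diamond A$ the value $\max(\|A\|_{w_0},2\alpha)$ if $\|A\|_{w_1}>0$, and the value $\|A\|_{w_0}$ otherwise. The propositional axioms have value $1$ at both worlds, and the four rules preserve this property.

Given an instance of $P$ of depth at most 1, assign to the variables of $P$ the values of their substitutes at $w_0$ and $w_1$. Give these worlds the possibilities $1$ and $0$. Add a world of possibility $2\alpha$ that carries the chosen assignment with the pattern of $w_1$. This real-valued model reproduces the values of the instances of all $\Diamond P_l$. So the instance of $P$ has value $1$ at $w_0$ and $w_1$.

But $C=\Diamond(q\wedge(\alpha)q)$ receives the value $2\alpha$. Hence the $n$-valued tautology $(0)C\vee(\alpha)C$ has no proof of depth 1. ∎

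## 7 CONCLUDING REMARKS AND OPEN QUESTIONS

We have determined how width and nesting trade off in real-valued $QFL_2$. In the basic language, unbounded width allows proofs at the depth of the theorem. At every finite width of at least two, one further level is necessary and sufficient. Some questions are not settled by our arguments.

(1) Lemma 4.2 depends on slopes having integer coefficients. The lower bound therefore does not cover connectives for division by integers inside the modality.

(2) We required rules to preserve truth in each model. We do not know whether Theorem 4.1 extends to rules that only preserve the property of being a tautology.

(3) Theorem 6.1 concerns depth one. Its extension to all depths would need a substitute for Lemma 4.5, which relies on the minimum in Zadeh's definition.
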